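# Sharp correlation inequalities for arbitrary norms of stable vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a symmetric $q$-stable vector in $\mathbb R^n$, and let $Y$ be obtained from $X$ by making two complementary blocks of coordinates independent. For $0<q\le1$ we prove that $\mathbb P(X\in K)\ge\mathbb P(Y\in K)$ for every symmetric convex set $K$. For these $q$, Koldobsky's inequality $\mathbb E\|X\|^p\ge\mathbb E\|Y\|^p$, $-n<p<0$, therefore holds for every norm, without positive definiteness or reflection symmetry. For $1<q\le2$ the same statements hold with $2^{1-1/q}Y$ in place of $Y$, and this is the best dimension-free factor. Without the factor, for $1<q\le 2$, the comparison of finite $p$-th moments holds for all $X$ and all norms invariant under a sign change of one block exactly when $p\le3-n$. We also show that, for $f\in L_1+L_\infty$, the inequality $\mathbb Ef(X)\ge\mathbb Ef(Y)$ holds for all non-degenerate symmetric stable vectors as soon as it holds for the Gaussian ones.

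## 1. Introduction

Two theorems compare the probabilities that centered Gaussian vectors give to symmetric convex sets. By Anderson's theorem [1], these probabilities decrease when the covariance matrix increases. By Royen's correlation inequality [12], the probability of a product of two such sets decreases when the corresponding blocks of coordinates are made independent. We study the second operation for stable vectors, and for sets that need not be products.

Fix $0<q\le2$ and $1\le k<n$. Write $x\in\mathbb R^n$ as $x=x'+x''$, where $x'=(x_1,\dots,x_k,0,\dots,0)$. From now on $X$ is a symmetric $q$-stable vector in $\mathbb R^n$. The vector $Y$ has independent parts $Y'$ and $Y''$, distributed as $X'$ and $X''$. Koldobsky [6, Theorem 1] proved that

$$\mathbb Ef(X)\ge\mathbb Ef(Y)\tag{1}$$

if $f$ is continuous and positive outside the origin, is homogeneous of degree $p\in(-n,0)$, is a positive definite distribution, and satisfies

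$$f(x'+x'')=f(x'-x'').\tag{S}$$

He deduced (1) for $f=\|\cdot\|_\infty^p$ with $-n<p<1-n$, and extended this to $p\le3-n$ in [7].

Two further results mark what was known afterwards. First, the $p$-th power of every norm is positive definite when $-n<p\le3-n$ and $p<0$ [8, Chapter 4]. So in this range (1) holds for all norms satisfying (S). Second, Eskenazis, Nayar and Tkocz [2] extended Royen's inequality to all symmetric stable measures. This settles the case of $\|\cdot\|_\infty$ for every exponent. Neither result covers a general norm with $p>3-n$.

Our main result applies to all norms and all exponents. Put
$$\lambda_q=\max(1,2^{1-1/q}).$$

**Theorem 1.** *For every origin-symmetric convex Borel set $K\subset\mathbb R^n$,*
$$\mathbb P(X\in K)\ge\mathbb P(\lambda_qY\in K).$$
*In particular, if $0<q\le1$, then (1) holds for every even Borel function $f\ge0$ whose level sets $\{f>t\}$ are convex. For no $q,k,n$ can $\lambda_q$ be replaced by a smaller positive constant.*

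For $q>1$ it is natural to ask when the factor $\lambda_q$ can be dropped from the resulting moment inequalities. Call $p$ *admissible* if $p>-n$ and, in the case $q<2$, also $p<q$. Given a norm, set
$$M_p(X)=(\mathbb E\|X\|^p)^{1/p},\qquad M_0(X)=\exp\mathbb E\log\|X\|.$$
For $p<0$, inequality (1) with $f=\|\cdot\|^p$ says that $M_p(X)\le M_p(Y)$.

**Theorem 2.** *Let $p$ be admissible. The inequality $M_p(X)\le M_p(Y)$ holds for all symmetric $q$-stable $X$ and all norms satisfying (S) if and only if $q\le1$ or $p\le3-n$. When $q\le1$, condition (S) is not needed.*

The sufficiency of $p\le3-n$ is the known part of this statement. The number $3-n$ was known to be the limit of positive definiteness [7]. That did not decide whether the inequality itself fails beyond it, as the example of $\|\cdot\|_\infty$ shows.

Our last result allows non-convex level sets. It replaces all the hypotheses of Koldobsky's theorem by one necessary and sufficient condition. A vector is *non-degenerate* if it is not concentrated on a hyperplane.

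**Theorem 3.** *Let $f\in L_1(\mathbb R^n)+L_\infty(\mathbb R^n)$ be a real Borel function. Then (1) holds for all $q\in(0,2]$ and all non-degenerate symmetric $q$-stable $X$ if and only if it holds for all non-degenerate centered Gaussian $X$.*

Theorem 1 comes from a stable version of Anderson's theorem, which is Theorem 4 below. Its proof builds on Kanter's idea [5] of treating stable laws as mixtures of log-concave ones in such comparisons. It also uses interpolation between Lévy measures, as in [3]. For other stochastic orders obtained by comparing Lévy measures, see [13] and [10]. The proof of Theorem 3 combines the conditioning used in [2] with a second variation of the kind computed in [9] for product sets.

## 2. Comparison of stable vectors on convex sets

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, and $G$ for a standard Gaussian vector independent of everything else. Every symmetric $q$-stable vector $U$ in $\mathbb R^n$ has characteristic function $e^{-\psi_\mu}$, where
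$$\psi_\mu(\xi)=\int|\langle x,\xi\rangle|^q\,d\mu(x)$$
and $\mu$ is a finite measure with finite $q$-th moment. We say that $\mu$ *represents* $U$. If $q<2$, there is a constant $C_q>0$ such that, for every norm,

$$\lim_{t\to\infty}t^q\,\mathbb P(\|U\|>t)=C_q\int\|x\|^q\,d\mu(x);\tag{2}$$

see [14, Section 4.4].

The first lemma is classical, and we recall its proof.

**Lemma 1.** *If $q<2$, there is a random non-negative definite matrix $\Sigma$ such that $e^{-\psi_\mu(\xi)}=\mathbb E\,e^{-\langle\Sigma\xi,\xi\rangle/2}$ for all $\xi$.*

*Proof.* Choose $c$ so that $c\int_0^\infty(1-e^{-r/2})r^{-1-q/2}dr=1$. Let $\{(r_j,x_j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R^n$ with intensity $c\,r^{-1-q/2}dr\,d\mu(x)$. The integral of $\min(1,r|x|^2)$ against this intensity is a finite multiple of $\int|x|^qd\mu$. Hence $\Sigma=\sum_jr_jx_jx_j^T$ converges almost surely. The exponential formula for Poisson processes gives
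$$-\log\mathbb E\,e^{-\langle\Sigma\xi,\xi\rangle/2}=c\iint\big(1-e^{-r\langle x,\xi\rangle^2/2}\big)r^{-1-q/2}\,dr\,d\mu(x)=\psi_\mu(\xi).\qquad\square$$

The next identity shows how norms enter the problem.

**Lemma 2.** *Let $q<2$, and let $F>0$ be an even log-concave Schwartz function. For $0<h<F(0)$, let $\|\cdot\|_h$ be the norm with unit ball $\{F\ge h\}$. Then*
$$(2\pi)^{-n}\int\hat F(\xi)\psi_\mu(\xi)\,d\xi=b_q\int_0^{F(0)}\int\|x\|_h^q\,d\mu(x)\,dh,$$
*where $b_q>0$ depends only on $q$.*

*Proof.* The function $F$ attains its maximum at $0$. Each set $\{F\ge h\}$ is compact, convex and symmetric, and contains a neighbourhood of $0$. So the norms are well defined.

There is $a_q>0$ such that $|y|^q=a_q\int_0^\infty(1-\cos ry)r^{-1-q}dr$ for real $y$. Since $\int|\hat F|\psi_\mu<\infty$, Fubini's theorem and Fourier inversion turn the left-hand side into
$$a_q\int\int_0^\infty\big(F(0)-F(rx)\big)r^{-1-q}\,dr\,d\mu(x).$$
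Now
$$F(0)-F(rx)=\int_0^{F(0)}\mathbf 1_{\{r\|x\|_h>1\}}\,dh,\qquad \int_0^\infty\mathbf 1_{\{r\|x\|_h>1\}}r^{-1-q}\,dr=\frac{\|x\|_h^q}{q}.$$
Tonelli's theorem gives the formula with $b_q=a_q/q$. $\square$

**Theorem 4.** *Let $\mu$ and $\nu$ represent symmetric $q$-stable vectors $U$ and $V$ in $\mathbb R^n$. Suppose that*

$$\int\|x\|^q\,d\mu(x)\le\int\|x\|^q\,d\nu(x)\quad\text{for every norm on }\mathbb R^n.\tag{3}$$

*Then $\mathbb P(U\in K)\ge\mathbb P(V\in K)$ for every origin-symmetric convex Borel set $K$. For $q<2$ the converse is also true.*

*Proof.* The converse follows from (2).

Let $q=2$. Apply (3) to the norms $|\langle x,\xi\rangle|+\varepsilon|x|$ and let $\varepsilon\to0$. This gives $\psi_\mu\le\psi_\nu$, so the covariance matrices are ordered and Anderson's theorem applies.

Let $q<2$, and let $f>0$ be an even log-concave Schwartz function. For $0\le t\le1$ put
$$u(t)=(2\pi)^{-n}\int\hat f(\xi)\,e^{-t\psi_\mu(\xi)-(1-t)\psi_\nu(\xi)}\,d\xi .$$
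Then $u(1)=\mathbb Ef(U)$ and $u(0)=\mathbb Ef(V)$. Fix $t$, and take the random matrix $\Sigma$ of Lemma 1 for the measure $t\mu+(1-t)\nu$. For each value of $\Sigma$, let
$$F_\Sigma(x)=\mathbb E_G\,f(x+\Sigma^{1/2}G).$$
This is a positive even Schwartz function with $\hat F_\Sigma(\xi)=\hat f(\xi)e^{-\langle\Sigma\xi,\xi\rangle/2}$. It is log-concave by Prékopa's theorem that marginals of log-concave functions are log-concave [11].

Because $\hat f\,(\psi_\mu+\psi_\nu)$ is integrable, we may differentiate under the integral and apply Fubini's theorem:
$$u'(t)=\mathbb E_\Sigma\Big[(2\pi)^{-n}\int\hat F_\Sigma(\xi)\big(\psi_\nu(\xi)-\psi_\mu(\xi)\big)\,d\xi\Big].$$
By Lemma 2 and (3), the expression in brackets is non-negative for every $\Sigma$. Hence $\mathbb Ef(U)\ge\mathbb Ef(V)$.

If $K$ is non-empty, compact, convex and symmetric, apply this to
$$f_\varepsilon(x)=\mathbb P\big(\operatorname{dist}(x+\varepsilon^2G,K)\le\varepsilon\big).$$
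These are positive even log-concave Schwartz functions. They are bounded by $1$ and converge pointwise to $\mathbf 1_K$ as $\varepsilon\to0$. This proves the claim for compact $K$. The general case follows by inner regularity, since $\operatorname{conv}(C\cup-C)$ is a compact subset of $K$ whenever $C\subset K$ is compact. $\square$

*Proof of the inequalities in Theorem 1.* Let $\mu$ represent $X$, and let $\mu'$ and $\mu''$ be its images under $x\mapsto x'$ and $x\mapsto x''$. Then $\nu=\lambda_q^q(\mu'+\mu'')$ represents $\lambda_qY$. For every norm,
$$\|x\|^q\le(\|x'\|+\|x''\|)^q\le\lambda_q^q\big(\|x'\|^q+\|x''\|^q\big).$$
The last step is subadditivity of $t^q$ for $q\le1$, and convexity for $q>1$. Integrating against $\mu$ gives (3), so Theorem 4 applies. The statement about $f$ follows from $\mathbb Ef(X)=\int_0^\infty\mathbb P(f(X)>t)\,dt$. $\square$

The optimality of $\lambda_q$ is proved in Proposition 1 below. Applying Theorem 1 to the balls of a norm, we obtain the following.

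**Corollary 1.** *For every norm, $\|X\|$ is stochastically smaller than $\lambda_q\|Y\|$. Hence $M_p(X)\le\lambda_qM_p(Y)$ for every admissible $p$.*

**Remarks.** (i) The same proof works when $m$ blocks are made mutually independent. The constant becomes $\max(1,m^{1-1/q})$.

(ii) For $q\le1$ and $K=K_1\times K_2$, Theorem 1 gives the stable correlation inequality of [2] without using Royen's theorem.

## 3. Expectations of powers of norms

Let $Z_1,Z_2,\dots$ be independent with characteristic function $e^{-|t|^q}$, and put
$$A=2|Z_1|,\qquad B=|Z_1|+|Z_2|.$$
All our examples are built from these two variables.

**Lemma 3.** *If $1<q\le2$ and $0<\lambda<\lambda_q$, then $\mathbb P(\lambda B>t)/\mathbb P(A>t)$ has a limit smaller than $1$ as $t\to\infty$.*

*Proof.* For $q<2$, apply (2) to the vectors $(Z_1,Z_1)$ and $(Z_1,Z_2)$ in $\ell_1^2$. The limit is $2\lambda^q/2^q=(\lambda/\lambda_q)^q$.

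For $q=2$, we have $B=\max|Z_1\pm Z_2|$, so $\mathbb P(\lambda B>t)\le2\,\mathbb P(\sqrt2\lambda|Z_1|>t)$. Since $\sqrt2\lambda<2$, the limit is $0$. $\square$

Let $\Phi_p(t)=t^p/p$ for $p\ne0$, and let $\Phi_0(t)=\log t$. These functions are increasing, and $\Phi_p(M_p(X))=\mathbb E\Phi_p(\|X\|)$. If $T_1,T_2$ are positive random variables and both expectations below are finite, then

$$\mathbb E\Phi_p(T_2)-\mathbb E\Phi_p(T_1)=\int_0^\infty t^{p-1}\big(\mathbb P(T_1\le t)-\mathbb P(T_2\le t)\big)\,dt.\tag{4}$$

**Proposition 1.** *The constant $\lambda_q$ in Theorem 1 is optimal for all $q,k,n$. For each fixed real $p$, with $p<q$ if $q<2$, it is also the best constant independent of $k$ and $n$ in the moment inequality of Corollary 1. Both statements remain true if only sets and norms with the symmetry (S) are allowed.*

*Proof.* For $q\le1$, take $X$ with independent non-zero coordinates, so that $X$ and $Y$ have the same law. No constant below $1$ can then work.

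Let $q>1$ and $\lambda<\lambda_q$. By Lemma 3, there is $t_0$ such that $\mathbb P(\lambda B>t)<\mathbb P(A>t)$ for $t\ge t_0$. For the first statement, take $X=(Z_1,0,\dots,0,Z_1)$, and let $K$ be the $\ell_1^n$-ball of radius $t_0$. Then $\mathbb P(X\in K)<\mathbb P(\lambda Y\in K)$.

For the second statement, take $n=2N$, $k=N$, and
$$\|x\|=\max_{i\le N}(|x_i|+|x_{N+i}|),\qquad X=(Z_1,\dots,Z_N,Z_1,\dots,Z_N).$$
Then $T_N=\|X\|$ is the maximum of $N$ independent copies of $A$, and $\|Y\|$ is the maximum of $N$ independent copies of $B$. Hence $\lambda\|Y\|$ is stochastically smaller than $\max(T_N,t_0)$. For $N>|p|$, formula (4) gives
$$\mathbb E\Phi_p(\max(T_N,t_0))-\mathbb E\Phi_p(T_N)=\int_0^{t_0}t^{p-1}\mathbb P(A\le t)^N\,dt.$$
The right-hand side decays exponentially in $N$.

On the other hand, $\mathbb ET_N^p\ge\mathbb EA^p$ for $p>0$. For $p<0$, Jensen's inequality gives $\mathbb ET_N^p\ge(N\,\mathbb EA)^p$. So for every $p$, including $p=0$, the ratio of the $p$-th means of $\max(T_N,t_0)$ and $T_N$ tends to $1$. It follows that $\liminf_N M_p(X)/M_p(Y)\ge\lambda$. $\square$

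We next show that a single norm gives counterexamples for all $q>1$ and $p>3-n$. The additional $n-2$ coordinates serve to shift the exponent from $p$ to $p+n-2$; compare the use of direct sums in the embedding results of [4].

**Proposition 2.** *Let $1<q\le2$, and let $p>3-n$ be admissible. Put*
$$\|x\|=\max\big(|x_1|+|x_n|,\,|x_2|,\dots,|x_{n-1}|\big),\qquad X=(Z_1,RZ_2,\dots,RZ_{n-1},Z_1).$$
*Then $M_p(X)>M_p(Y)$ for all sufficiently large $R$.*

*Proof.* The first and last coordinates lie in different blocks, so we may take $Y=(Z_1,RZ_2,\dots,RZ_{n-1},Z_n)$. Both $\mathbb P(\|X\|\le t)$ and $\mathbb P(\|Y\|\le t)$ are $O(t^{n-1})$ as $t\to0$. Since $p$ is admissible and $p>1-n$, both $\mathbb E\Phi_p(\|X\|)$ and $\mathbb E\Phi_p(\|Y\|)$ are finite.

Set $g(s)=\mathbb P(|Z_1|\le s)$ and $D(t)=\mathbb P(B>t)-\mathbb P(A>t)$. By (4),

$$\mathbb E\Phi_p(\|Y\|)-\mathbb E\Phi_p(\|X\|)=\int_0^\infty t^{p-1}g(t/R)^{n-2}D(t)\,dt.\tag{5}$$

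We must show that (5) is negative for large $R$.

Put $\beta=p+n-2>1$. By Lemma 3 with $\lambda=1$, there is $\delta>0$ such that $D(t)\le-\delta\,\mathbb P(A>t)$ for large $t$. In particular, the positive part $D^+$ has bounded support, and
$$I=\int_0^\infty t^{\beta-1}D(t)\,dt$$
is well defined in $[-\infty,\infty)$. If $\mathbb EA^\beta=\infty$, then $I=-\infty$. Otherwise $\beta I=\mathbb EB^\beta-\mathbb EA^\beta$. This is negative, because $(a+b)^\beta<2^{\beta-1}(a^\beta+b^\beta)$ for distinct $a,b\ge0$. In both cases $I<0$.

The density of $Z_1$ is continuous and maximal at $0$, since its Fourier transform is positive and integrable. Thus for some $c>0$ we have $g(s)\le cs$, and $g(s)/s\to c$ as $s\to0$. The weights
$$w_R(t)=t^{p-1}\big(Rg(t/R)/c\big)^{n-2}$$
therefore satisfy $0\le w_R(t)\le t^{\beta-1}$ and converge to $t^{\beta-1}$ as $R\to\infty$. Apply dominated convergence to $w_RD^+$ and Fatou's lemma to $w_RD^-$. This gives
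$$\limsup_{R\to\infty}\int_0^\infty w_R(t)D(t)\,dt\le I<0.$$
The integral in (5) is a positive multiple of $\int w_RD$, and the result follows. $\square$

*Proof of Theorem 2.* For $q\le1$, use Corollary 1. For $q>1$ and $p>3-n$, use Proposition 2, whose norm satisfies (S).

It remains to collect the known results for $q>1$ and $p\le3-n$.

If $p<0$, then $\|\cdot\|^p$ is positive definite by [8, Chapter 4], and [6, Theorem 1] applies.

The value $p=0$ occurs only for $n\le3$. It follows by letting $p\uparrow0$, since the norm of a non-zero symmetric $q$-stable vector has finite moments of all orders in $(-1,q)$.

Positive $p$ occurs only for $n=2$ and $p\le1$. Every two-dimensional normed space embeds isometrically in $L_p$ for $0<p\le1$; see [6, Remark (iii)]. By [6, Proposition 1], $\mathbb E\|X\|^p\le\mathbb E\|Y\|^p$ for every subspace of $L_p$ satisfying (S) when $0<p<q$. $\square$

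**Remarks.** (i) The space in Proposition 2 is isometric to $\ell_\infty^n$. In its standard position, $\ell_\infty^n$ satisfies the inequality for all admissible $p$, by [2, 12]. So the inequality depends on the position of the unit ball relative to the blocks, whereas positive definiteness does not.

(ii) Convexity cannot be omitted from Theorem 1, even under (S). Let $q$ be arbitrary, let $1-n<p<0$, and take $X$ as in Proposition 2 with $R=1$. For
$$f(x)=\varepsilon|x|^p+|x|^{p-2}\,|x_1^2-x_n^2|$$
we have $\mathbb Ef(X)=\varepsilon\,\mathbb E|X|^p\to0$ as $\varepsilon\to0$, while $\mathbb Ef(Y)$ stays bounded away from zero. Thus the range $-n<p<1-n$ in [6, Corollary 2], which concerns all even positive continuous homogeneous functions with (S), cannot be extended beyond $1-n$.

## 4. Reduction to Gaussian vectors

Fix $f\in L_1+L_\infty$. For a positive definite matrix $\Sigma$, let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma$, and put
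$$H(\Sigma)=\int f(x)\gamma_\Sigma(x)\,dx.$$
The function $H$ is bounded on $\{\Sigma\ge\varepsilon I\}$ for each $\varepsilon>0$. It is smooth and may be differentiated under the integral, because $\gamma_\Sigma$ depends smoothly on $\Sigma$ in the Schwartz space. Let $\Sigma^\circ$ be the matrix $\Sigma$ with its two off-diagonal blocks replaced by zero. The Gaussian case of (1) reads

$$H(\Sigma)\ge H(\Sigma^\circ)\quad\text{for all positive definite }\Sigma.\tag{6}$$

**Lemma 4.** *Assume (6). Let $\Sigma=\Sigma^\circ$ be positive definite, and let $a=a'$ and $b=b''$ be vectors in the two blocks. Then $h(s,t)=H(\Sigma+s\,aa^T+t\,bb^T)$ satisfies*
$$h(s,s)+h(t,t)\ge h(s,t)+h(t,s),\qquad s,t\ge0.$$

*Proof.* For a symmetric matrix $Q$ we have the heat equation
$$\frac{d}{dr}\gamma_{\Lambda+rQ}=\frac12\sum_{i,j}Q_{ij}\,\partial_i\partial_j\gamma_{\Lambda+rQ}.$$
Let $\Lambda=\Lambda^\circ$ be positive definite. By (6), the function $r\mapsto H(\Lambda+r(ab^T+ba^T))$ has a local minimum at $0$. Its second derivative there is non-negative, that is,
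$$\int f\,\partial_a^2\partial_b^2\gamma_\Lambda\,dx\ge0.$$
Take $\Lambda=\Sigma+s\,aa^T+t\,bb^T$. By the heat equation again, the last integral equals $4\,\partial_s\partial_th(s,t)$. Integrating $\partial_s\partial_th\ge0$ over the square with opposite corners $(s,s)$ and $(t,t)$ proves the lemma. $\square$

*Proof of Theorem 3.* Only sufficiency needs proof. Assume (6), and let $q<2$ and $\varepsilon>0$.

Suppose first that $X=\sum_{j=1}^mZ_jx_j$ with fixed vectors $x_j\in\mathbb R^n$. Write $a_j=x_j'$ and $b_j=x_j''$. By Lemma 1 in dimension one, we may take $Z_j=\sqrt{S_j}\,g_j$, where the $S_j\ge0$ are identically distributed, the $g_j$ are standard Gaussian, and all these variables are independent. Let $(\tilde S_j)$ be an independent copy of $(S_j)$. Then

$$\begin{aligned}
\mathbb Ef(X+\sqrt\varepsilon G)&=\mathbb EH\Big(\varepsilon I+\sum_jS_jx_jx_j^T\Big)\\
&\ge\mathbb EH\Big(\varepsilon I+\sum_j\big(S_ja_ja_j^T+S_jb_jb_j^T\big)\Big)\\
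&\ge\mathbb EH\Big(\varepsilon I+\sum_j\big(S_ja_ja_j^T+\tilde S_jb_jb_j^T\big)\Big)=\mathbb Ef(Y+\sqrt\varepsilon G).
\end{aligned}\tag{7}$$

The first inequality is (6). For the second, replace $S_jb_jb_j^T$ by $\tilde S_jb_jb_j^T$ one index at a time. Conditionally on the variables with other indices, Lemma 4 with $(s,t)=(S_j,\tilde S_j)$ gives $\mathbb Eh(S_j,S_j)\ge\mathbb Eh(S_j,\tilde S_j)$.

For a general $X$ represented by $\mu$, choose finitely supported measures $\mu_m$ with $\psi_{\mu_m}\to\psi_\mu$ pointwise. The corresponding vectors converge in law to $X$. Their decoupled versions converge in law to $Y$, whose characteristic function is $\exp(-\psi_\mu(\xi')-\psi_\mu(\xi''))$. Since $f*\gamma_{\varepsilon I}$ is bounded and continuous, we obtain for every $X$

$$\mathbb Ef(X+\sqrt\varepsilon G)\ge\mathbb Ef(Y+\sqrt\varepsilon G).\tag{8}$$

If $X$ is non-degenerate, so is $Y$. Both then have integrable characteristic functions, and hence bounded uniformly continuous densities. The convolutions of these densities with $\gamma_{\varepsilon I}$ converge to them uniformly and in $L_1$ as $\varepsilon\to0$. Passing to the limit in (8) gives (1). $\square$

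**Remarks.** (i) For positive continuous homogeneous $f$ of degree $p\in(-n,0)$, non-degeneracy can be dropped from the conclusion. Indeed, we may assume $\mathbb Ef(X)<\infty$, so that $\mathbb E|X|^p<\infty$. By Lemma 1 and Anderson's theorem, $\mathbb P(|X+\sqrt\varepsilon G|\le t)\le\mathbb P(|X|\le t)$. Hence the variables $f(X+\sqrt\varepsilon G)$ are uniformly integrable, and the left side of (8) tends to $\mathbb Ef(X)$. Fatou's lemma handles the right side.

(ii) Condition (6) holds for the functions of [6, Theorem 1], by the case $q=2$ of that theorem. By [12], it also holds for indicators of products of symmetric convex sets. So Koldobsky's theorem and the stable correlation inequality of [2] both follow from their Gaussian cases through Theorem 3.

## References

1. T. W. Anderson, *The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities*, Proc. Amer. Math. Soc. 6 (1955), 170–176.
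2. A. Eskenazis, P. Nayar and T. Tkocz, *Gaussian mixtures: entropy and geometric inequalities*, Ann. Probab. 46 (2018), 2908–2945.
3. C. Houdré, V. Pérez-Abreu and D. Surgailis, *Interpolation, correlation identities, and inequalities for infinitely divisible variables*, J. Fourier Anal. Appl. 4 (1998), 651–668.
4. N. J. Kalton and M. Zymonopoulou, *Positive definite distributions and normed spaces*, arXiv:1001.1412.
5. M. Kanter, *Unimodality and dominance for symmetric random vectors*, Trans. Amer. Math. Soc. 229 (1977), 65–85.
6. A. Koldobsky, *A correlation inequality for the expectations of norms of stable vectors*, arXiv:math/9603209.
7. A. Koldobsky, *Positive definite distributions and subspaces of $L_{-p}$ with applications to stable processes*, arXiv:math/9610208.
8. A. Koldobsky, *Fourier Analysis in Convex Geometry*, Amer. Math. Soc., 2005.
9. A. Koldobsky and S. J. Montgomery-Smith, *Inequalities of correlation type for symmetric stable random vectors*, arXiv:math/9503212.
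10. P. Liu and T. Mao, *Risk diversification for infinitely divisible distributions*, arXiv:2609.25452.
11. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973), 335–343.
12. T. Royen, *A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions*, Far East J. Theor. Stat. 48 (2014), 139–145.
13. G. Samorodnitsky and M. S. Taqqu, *Stochastic monotonicity and Slepian-type inequalities for infinitely divisible and stable random vectors*, Ann. Probab. 21 (1993), 143–160.
14. G. Samorodnitsky and M. S. Taqqu, *Stable Non-Gaussian Random Processes*, Chapman & Hall, 1994.
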